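# Berry–Esseen bounds with a logarithm-free remainder for statistics of stationary, rapidly β-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T=S+R$ be a statistic of $N$ observations from a strictly stationary, exponentially β-mixing sequence. Suppose that its linear part $S=N^{-1/2}\sum g(X_j)$ is nondegenerate and that $\mathbf E|g|^3$ is bounded. We prove a Berry–Esseen bound in which the remainder $R$ enters without logarithmic factors. This improves a theorem of Bentkus, Götze and Tikhomirov under its own hypotheses. The linear part contributes $O(N^{-1/2})$ when $\mathbf E|g|^3\log^2(e+|g|)$ is bounded, and the weight $\log^2$ cannot be lowered uniformly over the class. A version holds under sufficiently fast polynomial β-mixing and $3+\delta$ moments. The bound fails if β-mixing is replaced by strong mixing. We apply it to smooth functions of sample means, L-statistics and U-statistics.

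## 1. Introduction and results

Let $X_1,X_2,\dots$ be a strictly stationary sequence with values in a measurable space. Its coefficient of absolute regularity $\beta(m)$, $m\ge1$, is the supremum over $k$ of the total variation distance $\sup_C|\mathbf P(C)-\tilde{\mathbf P}(C)|$ between the joint law of $(X_l)_{l\le k}$ and $(X_l)_{l\ge k+m}$ and the product of their laws. Put $\beta(0)=1$.

We study statistics of the form
$$T=S+R,\qquad S=N^{-1/2}\sum_{j=1}^N g(X_j),\qquad \mathbf Eg(X_1)=0, \tag{1.1}$$
where $N\ge2$ and $R$ is any measurable function of $X_1,\dots,X_N$. Both $g$ and $R$ may depend on $N$. Write
$$\sigma_N^2=\mathbf ES^2,\qquad \Delta(T)=\sup_x|\mathbf P\{T<\sigma_Nx\}-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function. The basic conditions are
$$\sigma_N\ge\Sigma>0,\qquad \mathbf E|g(X_1)|^3\le\rho, \tag{1.2}$$
$$\beta(m)\le Ke^{-bm}\quad\text{for all } m\ge1,\text{ with some } b>0. \tag{1.3}$$

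For $1\le j\le k\le N$ let $R_{j,k}$ be any function of the $X_l$ with $l\in[1,N]\setminus[j,k]$. Let $R_{j,j-1}=R$, and put
$$\gamma=\max\{\|R_{j,k}-R_{j,k-1}\|_{3/2}:\ 0\le k-j\le\log^3N\}.$$
Under (1.2) and (1.3), Bentkus, Götze and Tikhomirov (1995, Theorem 1.1) proved that
$$\Delta(T)\le A\big(N^{-1/2}\log^2N+\mathbf E|R|+\gamma\sqrt N\log^3N\big). \tag{1.4}$$

Our purpose is to remove the logarithm from the last term and to identify the moment responsible for the logarithm in the first. For $1<p<\infty$ define
$$d_p(j,k)=\inf_{R'}\big\|\min\{|R-R'|,1\}\big\|_p ,$$
where $R'$ runs over the functions of the $X_l$ with $l\in[1,N]$ and $|l-j|>k$. Put
$$\Gamma_p=\frac1{\sqrt N}\sum_{j=1}^N\sum_{k=0}^N\beta(k)^{1-1/p}d_p(j,k),\qquad D=\min\{|R|,1\},$$
$$\Lambda=\mathbf E|g(X_1)|^3\log^2\big(e+\min\{|g(X_1)|,N\}\big).$$

**Theorem 1.1.** *Under (1.2) and (1.3), for every $1<p<\infty$,*
$$\Delta(T)\le A\big(\Lambda N^{-1/2}+\mathbf ED+\Gamma_p\big). \tag{1.5}$$
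*In particular,*
$$\Delta(T)\le A\big(\Lambda N^{-1/2}+\mathbf E|R|+\gamma\sqrt N\big). \tag{1.6}$$
*Here $A=A(K,b,\Sigma,\rho)$. For a fixed $g$ with $\sigma^2=\lim\sigma_N^2>0$, one may normalize by $\sigma$ instead of $\sigma_N$, with $A=A(K,b,\sigma,\rho)$.*

Since $\Lambda\le\rho\log^2(e+N)$, the bound (1.6) contains (1.4). The form (1.5) also replaces the maximum over $j$ by an average, and the exponent $3/2$ by any $p>1$.

**Theorem 1.2.** *Let $0<\delta\le1$. Assume (1.2), $\mathbf E|g(X_1)|^{3+\delta}\le\rho$, and $\beta(m)\le Km^{-100/\delta}$ for $m\ge1$. Then (1.5) holds with $\Lambda$ replaced by $1$ and $A=A(K,\delta,\Sigma,\rho)$.*

In both theorems the remainder is handled by the following concentration inequality for intervals of random length. It is the main step of the paper.

**Theorem 1.3.** *Assume (1.2) and*
$$\beta(m)\le Km^{-100},\qquad m\ge1. \tag{1.7}$$
*Then for every $1<p<\infty$, with $A=A(K,\Sigma,\rho)$,*
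$$\sup_x\mathbf P\{|S-x|\le|R|\}\le A\big(N^{-1/2}+\mathbf ED+\Gamma_p\big).$$

The exponent $100$ has not been optimized. Theorem 1.1, however, is sharp in the following three respects. In (i) and (iii) the sequence depends on $N$, while the constants in the hypotheses do not.

**Proposition 1.4.**

(i) *There are absolute constants $K,\rho,a>0$ such that, for every large $N$, some stationary sequence and some $g$ satisfy (1.2) and (1.3) with $b=\Sigma=1$, and $\Delta(S)\ge aN^{-1/2}\log^2N$.*

(ii) *For i.i.d. standard normal observations, $g(x)=x$ and any $\varepsilon,\delta\in(0,1)$, there is an $R$ with $\mathbf E|R|\le\varepsilon\delta^2$, $\gamma\sqrt N\le\varepsilon$ and $\Delta(T)\ge\varepsilon\delta/5$.*

(iii) *For every $\delta\in(0,1)$ there are stationary sequences with strong mixing coefficients $\alpha(m)\le e^{-m}$, and statistics with $|g|\le2$ and $\gamma=0$, such that, as $N\to\infty$,*
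$$\sigma_N\to1,\qquad\limsup\mathbf E|R|\le\delta^2,\qquad\liminf\Delta(T)\ge\delta/5 .$$

Thus neither the weight $\log^2$ in $\Lambda$ nor the term $\gamma\sqrt N$ can be replaced by one of smaller order, and (1.6) is false under exponential strong mixing.

The proofs rest on an average over shifts of the sample. Decoupling across a short gap fails on an event of small probability. This event depends on the whole sequence, so it could a priori carry all the mass of $\{|S-x|\le N^{-1/2}\}$. The usual remedy is to take gaps of length $\log N$. We instead average over the position of the gap. By stationarity, this leads to the occupation time of a moving sum, which we bound in $L^2$ (Lemma 3.4). The length of the gap can then be adapted to the size of $\sqrt N|R|$.

Several ingredients are borrowed. Averaging over shifts is van der Corput's device. The differential equation for the characteristic function and the expansions in factors $e^{i\theta U}-1$ come from Stein (1972) and Tikhomirov (1980). Randomized concentration inequalities, proved with a monotone test function, were used for nonlinear statistics of independent samples by Chen and Shao (2007).

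For independent samples, bounds without logarithms go back to van Zwet (1984) and Friedrich (1989). For dependent sums, Tikhomirov (1980) obtained $N^{-1/2}\log^2N$ under exponential strong mixing. The rate $N^{-1/2}$ was proved, under suitable decay conditions, by Bolthausen (1982) for Harris chains, by Rio (1996) for bounded uniformly mixing sequences, and by Jirak (2016, 2026) for functions of independent innovations. Dedecker and Rio (2008) reached this rate in the $L^1$ metric under strong mixing, with a condition that corresponds to the moment $\mathbf E|g|^3\log^2(e+|g|)$ in the geometric case.

Among nonlinear statistics, the rate $N^{-1/2}$ is known for quantiles of strongly mixing samples (Lahiri and Sun (2009)). It is also known for Studentized statistics of functions of independent innovations (Cai, Lu and Zhang (2026), Jirak and Wu (2026)). For general statistics the closest recent work is Williams and Hafouta (2026). They extend (1.4) to nonstationary φ-mixing samples, keeping the logarithms under exponential mixing and losing a power $N^\varepsilon$ under polynomial mixing. Our argument needs stationarity, but no Markov property and no representation by innovations.

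**Notation.** The letters $A$ and $a$ stand for positive constants depending only on the parameters in the hypotheses. The same applies to constants in $O(\cdot)$. Each argument involves finitely many $X_l$, so by stationarity we may use negative indices. Put $g_j=g(X_j)$ and
$$W_I=\sum_{l\in I}g_l,\qquad W=W_{[1,N]},\qquad f_n(\theta)=\mathbf Ee^{i\theta W_{[1,n]}},\qquad H=N^{1/10},$$
$$U_{j,k}=W_{[j-k,j+k]\cap[1,N]},\qquad \bar U_{j,k}=\sum_{|l-j|\le k}|g_l| .$$

## 2. Applications

In this section (1.3) is assumed, and the linear part of each statistic is assumed to satisfy (1.2). Constants may also depend on the numbers $L$ and $q$ below. We use the decoupling inequality (3.1) of the next section. Each result gives the rate $N^{-1/2}$ when $\Lambda$ is bounded, and $N^{-1/2}\log^2N$ in any case.

**2.1 Functions of sample means.** Let $Y_j=y(X_j)$ be centered random elements of a separable Hilbert space, and let $\bar Y=N^{-1}\sum_{j=1}^NY_j$. For a real Fréchet differentiable function $G$, put $T=\sqrt N(G(\bar Y)-G(0))$ and $g=G'(0)y$.

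**Theorem 2.1.** *If $\mathbf E\|Y_1\|^3\le L$ and $G'$ is $L$-Lipschitz, then $\Delta(T)\le A\Lambda N^{-1/2}$.*

*Proof.* We have $R=\sqrt NQ(\bar Y)$, where
$$Q(0)=0,\qquad|Q(u)-Q(v)|\le L\|u-v\|(\|u\|+\|v\|). \tag{2.1}$$
By (3.1), $|\mathbf E\langle Y_j,Y_l\rangle|\le A\beta(|j-l|)^{1/3}$. Hence $\mathbf E\|\sum_{l\in B}Y_l\|^2\le A|B|$ for every finite $B$, and $\mathbf E|R|\le AN^{-1/2}$.

Obtain $R'$ by deleting from $\bar Y$ the terms with $|l-j|\le k$. Hölder's inequality with $5/6=1/3+1/2$ gives $d_{6/5}(j,k)\le A(k+1)/N$. Thus $\Gamma_{6/5}\le AN^{-1/2}$, and (1.5) applies. ∎

**2.2 Linear combinations of order statistics.** Let the $X_j$ be real, with distribution function $F$ and empirical distribution function $F_N$. Put
$$T=\sqrt N\int_0^1\big(F_N^{-1}(u)-F^{-1}(u)\big)J(u)\,du,\qquad g(x)=-\int J(F(t))\big(\mathbb I\{x\le t\}-F(t)\big)\,dt .$$

**Theorem 2.2.** *If $\mathbf E|X_1|^3\le L$, $|J|\le L$ and $J$ is $L$-Lipschitz, then $\Delta(T)\le A\Lambda N^{-1/2}$. Moreover, $\Lambda$ is bounded in $N$ if $\mathbf E|X_1|^3\log^2(e+|X_1|)<\infty$.*

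*Proof.* Extend $J$ continuously by constants outside $[0,1]$, and let $J_1$ be a primitive of $J$. Fubini's theorem gives $T=-\sqrt N\int(J_1(F_N)-J_1(F))\,dt$. The function $y(x)=\mathbb I\{x\le\cdot\}-F$ satisfies
$$\|y(x)\|_{L^2}^2\le\|y(x)\|_{L^1}\le|x|+\mathbf E|X_1|.$$
Hence $|g(x)|\le A(1+|x|)$. Furthermore, $R=\sqrt NQ(\bar Y)$ with
$$Q(u)=-\int\big(J_1(F+u)-J_1(F)-J(F)u\big)\,dt .$$
This $Q$ satisfies (2.1) on $L^2(\mathbb R)$, so the preceding proof applies. ∎

**2.3 U-statistics.** Let $T=S+R$ with
$$R=N^{-3/2}\sum_{1\le j<l\le N}h(X_j,X_l),$$
where $h$ is symmetric and $\mathbf Eh(x,X_1)=0$ for all $x$. Let $\hat X_1$ be an independent copy of $X_1$.

**Theorem 2.3.** *Suppose that, for some $q>2$, we have $\|h(X_1,\hat X_1)\|_q\le L$ and $\|h(X_j,X_l)\|_q\le L$ for all $j<l$. Then $\Delta(T)\le A\Lambda N^{-1/2}$.*

*Proof.* We bound $\mathbf ER^2$ as in Yoshihara (1976). Order the indices in a product of two kernels as $t_1\le\dots\le t_4$, and put $d=\max\{t_2-t_1,t_4-t_3\}$. If $d\ge1$, decoupling the corresponding extreme observation makes the expectation zero. By (3.1), the expectation is therefore $O(\beta(d)^{1-2/q})$. At most $AN^2(d+1)$ products have a given $d$, so $\mathbf ER^2\le A/N$.

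The terms having an index in $[j-k,j+k]$ split into at most $4k+2$ sums $\sum_{l\in B}h(X_s,X_l)$, in which $s$ is fixed and $B$ lies on one side of $s$. Decoupling the index farthest from $s$ gives
$$|\mathbf Eh(X_s,X_l)h(X_s,X_{l'})|\le A\beta(|l-l'|)^{1-2/q}.$$
Each of these sums thus has $L^2$ norm at most $A\sqrt N$. Hence $d_2(j,k)\le A(k+1)/N$ and $\Gamma_2\le AN^{-1/2}$. ∎

In place of $\Lambda$, Bentkus, Götze and Tikhomirov have $\log^4N$ in the first two examples and $\log^{7/2}N$ in the third. They also cover Banach spaces and $q=2$, which we do not treat. Yoshihara (1984) has $\log^2N$ for U-statistics with $q=3$.

## 3. Auxiliary results

Here we assume only (1.2) and (1.7). After a change of $K$, these follow from the hypotheses of each of Theorems 1.1–1.3.

Consider $r+1$ groups of observations, ordered from left to right, with successive distances at least $m$. Making the groups independent changes their joint law by at most $r\beta(m)$ in total variation. If we do this but retain the joint law of the two outer groups, the change is at most $(r+1)\beta(m)$. For two laws at distance at most $\varepsilon$, and $1<q\le\infty$,
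$$|\mathbf E\varphi-\tilde{\mathbf E}\varphi|\le\varepsilon^{1-1/q}\big(\|\varphi\|_{L^q(\mathbf P)}+\|\varphi\|_{L^q(\tilde{\mathbf P})}\big). \tag{3.1}$$
This is Hölder's inequality for the measures $(\mathbf P-\tilde{\mathbf P})^+\le\mathbf P$ and $(\mathbf P-\tilde{\mathbf P})^-\le\tilde{\mathbf P}$.

If each $\xi_j$ is a function of the $X_l$ with $|l-j|\le m$, then (3.1) with $q=6/5$ gives
$$\operatorname{Var}\sum_{j=1}^N\xi_j\le A(m+1)N\max_j\|\xi_j\|_{12/5}^2. \tag{3.2}$$
Similarly, $|\mathbf Eg_jg_l|\le2\beta(|j-l|)^{1/3}\|g_1\|_3^2$. In particular $\Lambda\ge\mathbf E|g_1|^3\ge a$. The theorems are therefore trivial for bounded $N$, and we assume that $N$ is large.

With $\sigma^2=\sum_l\mathbf Eg_0g_l$ we have
$$|n^{-1}\mathbf EW_{[1,n]}^2-\sigma^2|\le A/n, \tag{3.3}$$
so that $\Sigma^2/2\le\sigma^2\le A$.

For bounded $t$, the difference $f_n(t/\sqrt n)-e^{-\sigma^2t^2/2}$ tends to zero as $n\to\infty$, uniformly under our hypotheses. To see this, use blocks of length $\lfloor n^{1/5}\rfloor$ separated by gaps of length $\lfloor n^{1/10}\rfloor$. The omitted terms have variance $O(n^{9/10})$, decoupling costs $O(n^{-9})$, and the Lyapunov sum is $O(n^{-1/10})$. Consequently there are constants $B\geq 1$ and $\theta_0\in(0,1)$ such that
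$$|f_\ell(\theta)|\le2^{-6}\qquad\text{for }0<|\theta|\le\theta_0,\quad\ell=\lceil B\theta^{-2}\rceil. \tag{3.4}$$

**Lemma 3.1.** *If $\theta_0$ is small enough, the following holds. Let $I$ be an interval of integers, and let $\xi$ be a complex function of finitely many $X_l$, $l\notin I$. Then, for $|\theta|\le\theta_0$,*
$$|\mathbf E\xi e^{i\theta W_I}|\le A\|\xi\|_1e^{-a|I|\theta^2}+A\|\xi\|_2|\theta|^{25}.$$

*Proof.* Let $\theta\ne0$, $\varepsilon=2^{-6}$ and $m=\lfloor\varepsilon\rho^{-1/3}|\theta|^{-1}\rfloor$. For small $\theta_0$ we have $1\le m\le\ell$. Let $r$ be the largest integer with $(r+1)(\ell+m)\le|I|$ and $4^r\le|\theta|^{-25}$. Then
$$4^{-r}\le Ae^{-a|I|\theta^2}+4|\theta|^{25},$$
so we may suppose that $r\ge1$.

Place adjacent intervals $B_0,G_1,B_1,\dots,G_r,B_r$ in $I$, with $|B_s|=\ell$ and $|G_s|=m$. Put $\eta_s=e^{i\theta W_{G_s}}-1$, so that $|\eta_s|\le2$ and $\mathbf E|\eta_s|\le\varepsilon$. With $I'=I\setminus\bigcup G_s$,
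$$\mathbf E\xi e^{i\theta W_I}=\sum_{J\subset\{1,\dots,r\}}\mathbf E\,\xi e^{i\theta W_{I'}}\prod_{s\in J}\eta_s .$$

Fix $J$. Decouple across the gaps $G_s$, $s\notin J$, retaining the joint law of the two outer groups and hence the law of $\xi$. At least $r-1-2|J|$ of the blocks $B_s$ lie between two such gaps, and each of them contributes a factor $f_\ell(\theta)$. The decoupled expectation is therefore bounded in modulus by
$$\varepsilon^{(r-1-2|J|)_+}\,\tilde{\mathbf E}|\xi|\prod_{s\in J}|\eta_s| .$$
The gaps are separated from one another, and from the complement of $I$, by at least $m$ indices. So the law of $(\xi,(\eta_s)_{s\in J})$, under $\mathbf P$ and hence under $\tilde{\mathbf P}$, is within $Ar\beta(m)$ of the product of its marginals. Two applications of (3.1) with $q=2$ bound the term indexed by $J$ by
$$\|\xi\|_1\varepsilon^{|J|+(r-1-2|J|)_+}+A2^{|J|}(r\beta(m))^{1/2}\|\xi\|_2 .$$
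The exponent of $\varepsilon$ is at least $(r-1)/2$. Summing over $J$ gives at most $8\cdot4^{-r}\|\xi\|_1+A4^r|\theta|^{50}\|\xi\|_2$, which proves the lemma. ∎

For fixed $\theta$, the bound of Lemma 3.1 does not tend to zero as $|I|$ grows. Stationarity supplies the missing decay. Define
$$Z_n(\theta)=\frac1k\sum_{j=0}^{k-1}e^{i\theta W_{(j,j+n]}},\qquad k=\lceil n/4\rceil .$$

**Lemma 3.2.** *There is a constant $\theta_1\in(0,\theta_0]$ such that, for $|\theta|\le\theta_1$ and $n\ge1$,*
$$\mathbf E|Z_n(\theta)|^2\le A(1+n\theta^2)^{-3/4}.$$

*Proof.* Fix $\theta\ne0$ and put $v_n=(1+n\theta^2)^{-3/4}$. For $0\le j<j'<k$,
$$W_{(j,j+n]}-W_{(j',j'+n]}=W_{(j,j']}-W_{(j+n,j'+n]} .$$
The two intervals on the right are at distance at least $n-k$. Hence
$$\mathbf E|Z_n|^2\le\frac2k\sum_{d=0}^{k-1}|f_d|^2+2\beta(n-k). \tag{3.5}$$
We have $\beta(n-k)\le Av_n$, and $v_d\le A(n/(d+1))^{3/4}v_n$ for $d<n$. Therefore, if
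$$|f_d|^2\le A_0v_d \tag{3.6}$$
holds for all $d<n$ with some $A_0\ge1$, then the right side of (3.5) is at most $AA_0v_n$, with $A$ independent of $A_0$. It suffices to prove (3.6) for all $d$.

Lemma 3.1 provides an $A_0$ such that (3.6) holds for $d\le\theta^{-4}$. Let $n>\theta^{-4}$, and suppose that (3.6) holds for $d<n$. Put
$$s=\lfloor n/2\rfloor,\qquad m=\lceil|\theta|^{-1/2}\rceil,\qquad G=(s,s+m],\qquad Z'=Z_ne^{-i\theta W_G}.$$
Every window $(j,j+n]$ contains $G$, so $Z'$ does not involve the observations in $G$. Stationarity gives $f_n=\mathbf EZ_n$, and thus
$$|f_n-\mathbf EZ'|\le|\theta|\,\|W_G\|_2\|Z_n\|_2\le A|\theta|^{1/2}(A_0v_n)^{1/2}.$$

Let $\tilde{\mathbf P}$ make the two sides of $G$ independent. The computation leading to (3.5) also bounds $\tilde{\mathbf E}|Z'|^2$. By (3.1),
$$|\mathbf EZ'-\tilde{\mathbf E}Z'|\le A\beta(m)^{1/2}(A_0v_n)^{1/2}\le A|\theta|^{1/2}(A_0v_n)^{1/2}.$$
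Finally,
$$\tilde{\mathbf E}Z'=\frac1k\sum_{j=0}^{k-1}f_{s-j}\,f_{n+j-s-m},$$
and both indices lie in $[n/5,n)$. The first factor is $O(|\theta|^{1/2})$ by Lemma 3.1, because $n\theta^2>\theta^{-2}$. The second is $O((A_0v_n)^{1/2})$ by the induction hypothesis.

Altogether $|f_n|^2\le A|\theta|A_0v_n$. The induction closes if $\theta_1$ is small enough. ∎

Write $W^{(j)}=W_{(j,j+N]}$.

**Lemma 3.3.** *Let $h(y)=\int e^{i\theta y}\varphi(\theta)\,d\theta$, where $\varphi$ is bounded, measurable and zero outside $[-\theta_1,\theta_1]$. Put $k=\lceil N/4\rceil$ and*
$$Q=\int|\varphi(\theta)|^2\frac{1+H^2\theta^2}{(1+N\theta^2)^{3/4}}\,d\theta .$$
*Then*
$$\mathbf E\Big|\frac1k\sum_{j=0}^{k-1}h(W^{(j)})\Big|^2\le AN^{-1/2}Q.$$

*Proof.* All the windows contain $I=(k,N]$. The random function
$$u(y)=\frac1k\sum_{j=0}^{k-1}h(y+W^{(j)}-W_I)$$
depends only on observations outside $I$, and we must bound $\mathbf E|u(W_I)|^2$. Put $v=|u|^2+H^2|u'|^2$ and $\xi_t=\int v(y)e^{-ity}dy$. By Plancherel's theorem,
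$$|\xi_t|\le\xi_0=2\pi\int|\varphi(\theta)|^2(1+H^2\theta^2)|Z_N(\theta)|^2d\theta .$$
Thus $\mathbf E\xi_0\le AQ$ by Lemma 3.2. Also $\xi_0\le AN^{3/4}Q$, since $|Z_N|\le1$.

For every $z$,
$$|u(z)|^2\le\int_z^{z+H}\big(H^{-1}|u|^2+2|u||u'|\big)\,dy\le\frac2H\int_z^{z+H}v\,dy .$$
The Fejér kernel $\int(1-H|t|)_+e^{ity}dt$ is nonnegative, and it is at least $1/(2H)$ for $|y|\le H$. Hence
$$|u(W_I)|^2\le4\int(1-H|t|)_+\,\xi_te^{itW_I}\,dt .$$
By Lemma 3.1, the expectation of the right side is at most
$$AQ\int e^{-aNt^2}dt+AN^{3/4}QH^{-26}\le AN^{-1/2}Q.\qquad∎$$

**Lemma 3.4.** *Let $\zeta_j=\zeta(X_{j-N},\dots,X_{j+N})$, where $\zeta\ge0$ is any measurable function. For every interval $C\subset\mathbb R$ of length $L\ge1$,*
$$\frac1N\sum_{j=1}^N\mathbf E\,\zeta_j\mathbb I\{W\in C\}\le ALN^{-1/2}\|\zeta_0\|_2 .$$
*In particular, $\mathbf P\{W\in C\}\le ALN^{-1/2}$.*

*Proof.* It is enough to treat $L=1$. Let $x\in C$, and take
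$$\varphi(\theta)=2\theta_1^{-1}(1-|\theta|/\theta_1)_+e^{-i\theta x}$$
in Lemma 3.3. Then $h\ge\mathbb I_C$ and $Q\le A(N^{-1/2}+H^2N^{-3/4})\le AN^{-1/2}$. By stationarity, the quantity to be estimated equals
$$\mathbf E\,\zeta_0\,\frac1N\sum_{j=1}^N\mathbb I\{W^{(-j)}\in C\}\le\|\zeta_0\|_2\Big\|\frac1N\sum_{j=1}^Nh(W^{(-j)})\Big\|_2 .$$
Cover $\{-N,\dots,-1\}$ by four runs of $\lceil N/4\rceil$ integers, and apply Lemma 3.3 to each run. ∎

The last lemma removes observations from the remainder one layer at a time. Let $\psi_j=\psi(X_j)$ be centered, with $|\psi|\le M$ for a constant $M$. For $0\le k\le N$ put
$$\psi_{j,k}=\mathbf E\big(\psi_j\mid X_l:\ k\le|l-j|\le N\big).$$
For fixed $k$, this is the same function of $(X_{j-N},\dots,X_{j+N})$ for every $j$. Decoupling $X_j$ in the identity $\mathbf E|\psi_{j,k}|=\mathbf E\psi_j\operatorname{sign}\psi_{j,k}$ gives
$$|\psi_{j,k}|\le M,\qquad\mathbf E|\psi_{j,k}|\le6M\beta(k). \tag{3.7}$$

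Choose $D_{j,k}\in[0,1]$, a function of the $X_l$ with $l\in[1,N]$ and $|l-j|>k$, such that $\|D-D_{j,k}\|_p\le d_p(j,k)+N^{-3}$. Let $D_{j,-1}=D$. Since $d_p(j,k)$ is nondecreasing in $k$, Hölder's inequality and (3.7) give
$$\Gamma^*:=\frac1{\sqrt N}\sum_{j=1}^N\sum_{k=0}^N\mathbf E|\psi_{j,k}||D_{j,k-1}-D_{j,k}|\le A(\Gamma_p+N^{-1/2}), \tag{3.8}$$
with $A$ independent of $p$.

**Lemma 3.5.** *Let $F:\mathbb R\to\mathbb R$ be bounded and measurable, let $\chi:[0,1]\to[0,1]$ be measurable, and let $1\le j,m\le N$. Then*
$$\begin{aligned}|\mathbf E\psi_jF(W-U_{j,m})\chi(D)|\le{}&\|F\|_\infty\sum_{k=0}^N\mathbf E|\psi_{j,k}||\chi(D_{j,k-1})-\chi(D_{j,k})|\\&+\sum_{k=m+1}^N\mathbf E|\psi_{j,k}||F(W-U_{j,k-1})-F(W-U_{j,k})| .\end{aligned}$$
*The same holds if $W$ and $U_{j,k}$ are formed with $\psi$ in place of $g$.*

*Proof.* For $-1\le k\le N$ put $Y_k=F(W-U_{j,\max\{k,m\}})\chi(D_{j,k})$. This variable involves only the $X_l$ with $l\in[1,N]$ and $|l-j|>k$. In particular, $Y_N$ is constant. Therefore
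$$\mathbf E\psi_jY_{-1}=\sum_{k=0}^N\mathbf E\psi_j(Y_{k-1}-Y_k)=\sum_{k=0}^N\mathbf E\psi_{j,k}(Y_{k-1}-Y_k).$$
The triangle inequality finishes the proof. ∎

## 4. Proofs of the main results

### 4.1 Proof of Theorem 1.3

Let $\psi_j$ be the centered version of $g_j\mathbb I\{|g_j|\le M/2\}$, and put $\Psi=N^{-1/2}\sum_{j=1}^N\psi_j$. By (3.2), $\|S-\Psi\|_2\le AM^{-1/4}$. Fix $M$ so that this is at most $\Sigma/2$. Then $\mathbf ES\Psi\ge\Sigma^2/2$, and the covariance bound gives
$$\frac1N\sum_{j=1}^N\mathbf E\psi_jU_{j,m}\ge\frac{\Sigma^2}2-\frac Am,\qquad m\geq1 . \tag{4.1}$$

*Step 1: decomposition by the size of the remainder.* Let $L_0\geq1$ be a large constant, chosen in Step 2. Let $L$ run over the numbers $L_0,2L_0,4L_0,\dots$ that do not exceed $\sqrt N$. Put
$$\chi_L(y)=\min\{1,(\sqrt Ny/L-1)_+\}.$$
Since $L\chi_L(y)$ is the length of $[L,2L]\cap[0,\sqrt Ny]$, we have
$$\chi_L(0)=0,\qquad\sum_LL|\chi_L(y)-\chi_L(y')|\le\sqrt N|y-y'|. \tag{4.2}$$
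Fix $x$ and define
$$w_L(y)=\Big(1+\frac{|y-x|}L\Big)^{-5/4},\qquad F_L(y)=\int_x^yw_L(s)\,ds,\qquad P_L=\mathbf Ew_L(W)\chi_L(D).$$
Note that $|F_L|\le4L$.

If $2L_0<|W-x|\le\sqrt ND$, then some $L$ satisfies $2L\le\sqrt ND<4L$. For that $L$ we have $w_L(W)\chi_L(D)\ge1/8$. Also $\mathbf P\{|R|>1\}\le\mathbf ED$. Together with Lemma 3.4, this gives
$$\mathbf P\{|W-x|\le\sqrt N|R|\}\le\mathbf ED+AL_0N^{-1/2}+8\sum_LP_L. \tag{4.3}$$

*Step 2: a bound at one scale.* Fix $L$, and put
$$m=\lceil L^{1/12}\rceil,\qquad u=N^{1/4}L^{1/2},\qquad U_j=U_{j,m}.$$
The ratio $w_L(y-s)/w_L(y)$ and its reciprocal are at most $(1+|s|/L)^{5/4}$. Integrating in $s$, we find that for all $y$ and $z$,
$$|F_L(y)-F_L(y-z)-zw_L(y)|\le AL^{-1}(1+|z|^{9/4})w_L(y).$$
We use this when $|U_j|\le u$, and we use $|F_L'|\le1$ otherwise. The result is
$$\psi_j\big(F_L(W)-F_L(W-U_j)\big)\ge\xi_jw_L(W)-M|U_j|\mathbb I\{|U_j|>u\}, \tag{4.4}$$
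where, with a suitable constant $A_1$,
$$\xi_j=\big(\psi_jU_j-A_1L^{-1}(1+|U_j|^{9/4})\big)\mathbb I\{|U_j|\le u\}.$$

From $\mathbf E|U_j|^3\le Am^3$ and $L\le\sqrt N$ we obtain
$$\mathbf E|U_j|\mathbb I\{|U_j|>u\}\le Am^3u^{-2}\le AN^{-1/2}L^{-3/4},$$
$$\|\xi_j\|_{12/5}^2\le Am^2+AL^{-2}(m^3u^{12/5})^{5/6}\le Am^{5/2}N^{1/2}L^{-1}.$$
Let $V=N^{-1}\sum_j\xi_j$ and $a_0=\Sigma^2/8$. By (4.1), we can fix $L_0$ so large that
$$\mathbf EV\ge\Sigma^2/2-A(m^{-1}+L^{-3/4}+m^{9/4}L^{-1})\ge2a_0 .$$
This implies $V\ge a_0-(V-\mathbf EV)^2/a_0$. By (3.2),
$$\operatorname{Var}V\le Am^{7/2}N^{-1/2}L^{-1}\le AN^{-1/2}L^{-1/2}.$$

Multiply (4.4) by $\chi_L(D)$, average over $j$ and take expectations. Since $0\le w_L\chi_L\le1$ and $|F_L|\le4L$,
$$a_0P_L\le\frac{4L}{\sqrt N}\mathbf E|\Psi|\chi_L(D)+\frac1N\sum_{j=1}^N|\mathbf E\psi_jF_L(W-U_j)\chi_L(D)|+\frac A{\sqrt{NL}}. \tag{4.5}$$

*Step 3: summation over the scales.* Apply Lemma 3.5 to the middle term of (4.5). By (4.2), the first sum in that lemma contributes at most $4\Gamma^*$ after summation over $L$. For the second sum we use
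$$|F_L(W-U_{j,k-1})-F_L(W-U_{j,k})|\le\int\mathbb I\{\bar U_{j,k}\ge|s|\}\,w_L(W-s)\,ds .$$
For fixed $k$ and $s$, the variables $\zeta_j=|\psi_{j,k}|\mathbb I\{\bar U_{j,k}\ge|s|\}$ have the form required in Lemma 3.4. By (3.7) and Markov's inequality,
$$\|\zeta_0\|_2\le A\min\{\beta(k)^{1/2},(k/|s|)^{3/2}\}.$$
The integral of this bound over $s$ is at most $Ak\beta(k)^{1/6}$.

Partition the line into intervals of length $L$. The suprema of $w_L(\cdot-s)$ over these intervals have a sum bounded by an absolute constant. Lemma 3.4 therefore bounds the contribution of the second sum to (4.5) by
$$\frac{AL}{\sqrt N}\sum_{k>m}k\beta(k)^{1/6}\le\frac{AL}{\sqrt N}\,m^{-14}\le AN^{-1/2}L^{-1/6}.$$
This is summable over the geometric sequence of values of $L$. Using (4.2) for the first term of (4.5) as well, we conclude that
$$\sum_LP_L\le A\big(\mathbf E|\Psi|D+\Gamma^*+N^{-1/2}\big). \tag{4.6}$$

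*Step 4: removal of the factor $|\Psi|$.* Now take $m=\lceil N^{1/8}\rceil$. Let $U_j'$ be $U_{j,m}$ formed with $\psi$, and put $V'=N^{-1}\sum_j\psi_jU'_j$. Taylor's formula gives
$$\begin{aligned}\mathbf ED\Psi\tanh\Psi={}&\frac1{\sqrt N}\sum_{j=1}^N\mathbf E\psi_jD\tanh\Big(\Psi-\frac{U_j'}{\sqrt N}\Big)\\&+\mathbf EDV'\tanh'\Psi+O\big(m^2N^{-1/2}\mathbf ED\big).\end{aligned}$$
Apply Lemma 3.5 with $F(y)=\tanh(y/\sqrt N)$ and $\chi(y)=y$. It shows that the first term on the right is at most
$$\Gamma^*+A\sum_{k>m}\beta(k)\le\Gamma^*+AN^{-1/2}.$$
The covariances of the $\psi_j$ are summable, so $|\mathbf EV'|\le A$. By (3.2), $\operatorname{Var}V'\le Am^3/N$. Since $|V'|\le|\mathbf EV'|+1+(V'-\mathbf EV')^2$ and $D\le1$, it follows that $\mathbf ED|V'|\le A\mathbf ED+AN^{-1/2}$.

Finally, $|y|\le1+y\tanh y$ for all real $y$. Hence
$$\mathbf E|\Psi|D\le A(\mathbf ED+\Gamma^*+N^{-1/2}).$$
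Together with (4.3), (4.6) and (3.8), this proves Theorem 1.3. ∎

### 4.2 Proof of Theorems 1.1 and 1.2

In the case of Theorem 1.2, let $\Lambda$ stand for $1$. We have
$$|\mathbf P\{T<x\}-\mathbf P\{S<x\}|\le\mathbf P\{|S-x|\le|R|\}.$$
By Theorem 1.3, the bound (1.5) therefore reduces to
$$\Delta(S)\le A\Lambda N^{-1/2}. \tag{4.7}$$
Take $m=\lceil4b^{-1}\log N\rceil$ for Theorem 1.1, and $m=\lceil N^{\delta/30}\rceil$ for Theorem 1.2. In both cases
$$\beta(m)\le AN^{-3},\qquad\sum_{d>m}\beta(d)^{1/3}\le A/N,\qquad m^3\le AH. \tag{4.8}$$

*Step 1: moment estimates.* We claim that
$$\sum_{|k-j|,|l-j|\le2m}|\mathbf Eg_jg_kg_l|\le A\Lambda,\qquad m^2\mathbf E|g_1|^3\min\{1,m|g_1|/H\}\le A\Lambda. \tag{4.9}$$

Let $d\le4m$ be the larger of the two spacings between the ordered indices $j,k,l$. At most $A(d+1)$ pairs $(k,l)$ have a given $d$. For $d\ge1$, decoupling across that spacing makes the expectation zero. Split the product according to whether all three factors are bounded by a number $\lambda$. This gives
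$$|\mathbf Eg_jg_kg_l|\le2\lambda^3\beta(d)+6\mathbf E|g_1|^3\mathbb I\{|g_1|>\lambda\},$$
which is also true for $d=0$. For Theorem 1.1 take $\lambda=e^{bd/4}$ and use
$$\sum_{d\le4m}(d+1)\mathbb I\{|g_1|>e^{bd/4}\}\le A\log^2(e+\min\{|g_1|,N\}).$$
For Theorem 1.2 take $\lambda=(d+1)^{3/\delta}$, which gives $|\mathbf Eg_jg_kg_l|\le A(d+1)^{-3}$. The first bound in (4.9) follows in both cases.

Under Theorem 1.1, splitting at $|g_1|=H^{1/2}$ shows that the second expression in (4.9) is at most $\rho m^3H^{-1/2}+A\Lambda\le A\Lambda$. Under Theorem 1.2 it is at most $\rho m^{2+\delta}H^{-\delta}\le A$.

*Step 2: frequencies $0<\theta\le1/H$.* Fix $j\in[1,N]$. Put $\xi_0=g_j$ and, for $s=1,2,3$,
$$U_s=U_{j,sm},\qquad\eta_s=1-e^{-i\theta U_s},\qquad\xi_s=(\xi_{s-1}-\mathbf E\xi_{s-1})\eta_s .$$
Then $\|\xi_s\|_2\le A$. The observations entering $\xi_{s-1}$ are at distance at least $m$ from those entering $W-U_s$. By (3.1) and (4.8),
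$$\mathbf E(\xi_{s-1}-\mathbf E\xi_{s-1})e^{i\theta(W-U_s)}=O(N^{-3/2}).$$
Using this for $s=1,2,3$ gives
$$\mathbf Eg_je^{i\theta W}=(\mathbf E\xi_1+\mathbf E\xi_2)f_N(\theta)+\mathbf E\xi_3e^{i\theta W}+O(N^{-3/2}). \tag{4.10}$$

Put $\omega(t)=t^2\min\{1,t\}$, $z=\theta\bar U_{j,3m}$ and $y=(6m+1)\theta|g_j|$. The function $t\omega(t)$ lies between the convex function $t^4/(1+t)$ and twice that function. The variable $z$ is an average of variables distributed as $y$. Jensen's inequality therefore gives $\mathbf Ez\omega(z)\le2\mathbf Ey\omega(y)$. Since $y\omega(z)\le y\omega(y)+z\omega(z)$, it follows from (4.9) that
$$\mathbf E|g_j|\omega(z)\le3\mathbf E|g_j|\omega(y)\le A\Lambda\theta^2. \tag{4.11}$$

Taylor's formula gives $\eta_1\eta_2\eta_3=O(\omega(z))$ and
$$\eta_1=i\theta U_1+\tfrac12\theta^2U_1^2+O(\omega(z)),\qquad\eta_1\eta_2=-\theta^2U_1U_2+O(\omega(z)).$$
Moreover,
$$\xi_2=g_j\eta_1\eta_2-\eta_2\mathbf E\xi_1,\qquad\xi_3=g_j\eta_1\eta_2\eta_3-\eta_2\eta_3\mathbf E\xi_1-\eta_3\mathbf E\xi_2 .$$
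Here $|\mathbf E\xi_1|$ and $\|\eta_s\|_3$ are $O(\theta m)$, while $|\mathbf E\eta_2|$ and $|\mathbf E\xi_2|$ are $O(\theta^2m^2)$. The subtracted terms thus contribute $O(\theta^3m^3)=O(\theta^2)$ to $\mathbf E\xi_2$ and to $\|\xi_3\|_1$. With (4.9) and (4.11), we obtain
$$\mathbf E\xi_1+\mathbf E\xi_2=i\theta\mathbf Eg_jU_{j,m}+O(\Lambda\theta^2),\qquad\|\xi_3\|_1\le A\Lambda\theta^2 .$$

Choose an interval $I\subset[1,N]$ with $|I|\ge N/4$ that does not meet $[j-3m,j+3m]$. Lemma 3.1, applied to $\xi=\xi_3e^{i\theta(W-W_I)}$, gives
$$|\mathbf E\xi_3e^{i\theta W}|\le A\Lambda\theta^2e^{-aN\theta^2}+AN^{-5/2}.$$
The same lemma gives $|f_N(\theta)|\le Ae^{-aN\theta^2}+AN^{-5/2}$, and so $\theta|f_N(\theta)|\le AN^{-1/2}$. We also have $\Lambda\theta^2\le A$ and, by (4.8), $\sum_j\mathbf Eg_jU_{j,m}=N\sigma_N^2+O(1)$. Summing (4.10) over $j$ now yields
$$|f_N'(\theta)+N\sigma_N^2\theta f_N(\theta)|\le AN\Lambda\theta^2e^{-aN\theta^2}+AN^{-1/2}.$$
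We may assume that $a\le\Sigma^2/2$. Solving this differential inequality with $f_N(0)=1$ gives
$$|f_N(\theta)-e^{-N\sigma_N^2\theta^2/2}|\le AN\Lambda\theta^3e^{-aN\theta^2}+AN^{-1/2}\theta .$$
Hence
$$\int_{|\theta|\le1/H}|f_N(\theta)-e^{-N\sigma_N^2\theta^2/2}|\,\frac{d\theta}{|\theta|}\le A\Lambda N^{-1/2}. \tag{4.12}$$

*Step 3: the remaining frequencies.* Let $\tau$ be independent of the sample, with density proportional to $y^{-4}\sin^4(\theta_1y/4)$. Then $\mathbf E|\tau|\le A$, and the characteristic function $\kappa$ of $\tau$ vanishes outside $[-\theta_1,\theta_1]$.

By Lemma 3.4, adding $\tau$ changes the distribution function of $W$ by at most $AN^{-1/2}\mathbf E(1+|\tau|)$. The same is true for a normal variable with variance $N\sigma_N^2$. Fourier inversion therefore gives
$$\Delta(S)\le\frac A{\sqrt N}+\sup_x\Big|\int e^{-i\theta x}\frac{\kappa(\theta)}\theta\big(f_N(\theta)-e^{-N\sigma_N^2\theta^2/2}\big)d\theta\Big| .$$
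The range $|\theta|\le1/H$ is covered by (4.12). Outside this range the Gaussian term contributes $O(N^{-1/2})$. What remains is $\mathbf Eh(W)$, where $h$ is as in Lemma 3.3 with
$$\varphi(\theta)=e^{-i\theta x}\kappa(\theta)\theta^{-1}\mathbb I\{|\theta|>1/H\}.$$
All the $W^{(j)}$ have the law of $W$, so that lemma gives
$$|\mathbf Eh(W)|^2\le AN^{-1/2}\int_{1/H}^\infty H^2(N\theta^2)^{-3/4}d\theta\le AN^{-5/4}H^{5/2}=A/N .$$
This proves (4.7), and with it (1.5) and Theorem 1.2.

*Step 4: the other assertions of Theorem 1.1.* For $2k\le\log^3N$, take $R'=R_{j',k'}$ with $[j',k']=[j-k,j+k]\cap[1,N]$. Telescoping gives $d_{3/2}(j,k)\le(2k+1)\gamma$. For larger $k$, use $d_{3/2}(j,k)\le1$ and (1.3). Thus
$$\Gamma_{3/2}\le A(\gamma\sqrt N+N^{-1/2}),$$
which proves (1.6). By (3.3), normalizing by $\sigma$ instead of $\sigma_N$ costs $O(1/N)$. ∎

### 4.3 Proof of Proposition 1.4

(i) Put $m=\lfloor\log N\rfloor$ and $q=m^2N^{-3/2}$. Let the $Z_j$ be standard normal. Let the $B_j$ take the values $\pm1$ with probability $q/2$ each, and $0$ otherwise. All these variables are independent. Define
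$$X_j=Z_j+\frac{\sqrt N}m(B_j+\dots+B_{j+m-1}),\qquad g(x)=x.$$
The sum in brackets is an integer, so its third absolute moment is at most its fourth moment, which is at most $mq+3m^2q^2$. Hence $\mathbf E|X_1|^3\le A$.

For $k\ge m$ we have $\beta(k)=0$. For $k<m$, replace in the future those $B_l$ that it shares with the past by independent copies. This shows that $\beta(k)\le2mq\le A/N\le Ae^{-k}$.

We can write $S=Z+\sum_lc_lB_l$ with $Z$ standard normal. Here $0\le c_l\le1$, $\sum c_l=N$, and $c_l=1$ for $m\le l\le N$. Thus $\sigma_N^2=1+q\sum c_l^2$ and
$$\mathbf Ee^{itS}=e^{-t^2/2}\prod_l\big(1-q(1-\cos c_lt)\big).$$
Since $Nq\to0$,
$$\frac{\mathbf Ee^{itS}-e^{-\sigma_N^2t^2/2}}{Nq}\longrightarrow e^{-t^2/2}\Big(\cos t-1+\frac{t^2}2\Big).$$
The left side is dominated by $t^2e^{-t^2/2}$, and the limit is positive for $t\ne0$. Integrating against the standard normal density gives, for large $N$,
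$$\mathbf Ee^{-S^2/2}-\mathbf Ee^{-\sigma_N^2Z^2/2}\ge aNq=am^2N^{-1/2}.$$
The function $e^{-y^2/2}$ has total variation $2$, so the left side is at most $2\Delta(S)$.

(ii) Take $R=\varepsilon(\delta-|S|)_+$, and obtain $R_{j,k}$ by deleting the corresponding terms from $S$. Then $\mathbf E|R|\le\varepsilon\delta^2$ and $\gamma\le\varepsilon N^{-1/2}$. The statistic $T$ is a strictly increasing function of $S$, so $\mathbf P\{T<\varepsilon\delta\}=1/2$. Hence $\Delta(T)\ge\Phi(\varepsilon\delta)-1/2\ge\varepsilon\delta/5$.

(iii) The example uses the fact that a strongly mixing sequence can be recoverable from its past and future together, as in Bradley (1986). Let $n=\lceil\sqrt N\rceil$, and let the $V_j$ be i.i.d. uniform on $\{0,1\}^d$. Put
$$\varepsilon_j=(-1)^{\langle V_{j-n},V_{j+n}\rangle},\qquad X_j=(V_j,\varepsilon_j),\qquad g(X_j)=\varepsilon_j-2^{-d}.$$
Then $\mathbf Eg(X_j)=0$, and $\alpha(m)=0$ for $m>2n$.

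Write $\varepsilon_J=\prod_{j\in J}\varepsilon_j$. The indicator of an event determined by $(X_j)_{j\le0}$ has an expansion $\sum_{J\subset(-n,0]}u_J\varepsilon_J$, where $|u_J|\le1$ and $u_J$ depends only on $(V_j)_{j\le0}$. Similarly, the indicator of an event determined by $(X_j)_{j>0}$ equals $\sum_{J'\subset(0,n]}v_{J'}\varepsilon_{J'}$, where $|v_{J'}|\le1$ and $v_{J'}$ depends only on $(V_j)_{j>0}$.

If $j\in J\cup J'$, condition on all the $V_l$ except $V_{j-n}$ and $V_{j+n}$. The other signs in $\varepsilon_J\varepsilon_{J'}$ are then fixed. Orthogonality of the Hadamard matrix (Lindsey's lemma) gives
$$|\mathbf Eu_Jv_{J'}\varepsilon_J\varepsilon_{J'}|\le2^{-d/2}.$$
The variables $u_\emptyset$ and $v_\emptyset$ are independent. Applying the estimate to both events and to their intersection, we get $\alpha(1)\le3\cdot4^n2^{-d/2}$.

We may therefore choose $d=d(N)$ so large that $\alpha(m)\le e^{-m}$ for all $m$. We may also arrange that $(\varepsilon_1,\dots,\varepsilon_N)$ is within $N^{-2}$, in total variation, of a vector of independent symmetric signs. Put $S'=N^{-1/2}\sum_{n<j\le N-n}g_j$. Then $\sigma_N\to1$, the sum $S'$ is asymptotically standard normal, and $S-S'\to0$ in probability.

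Take $R=-S'\mathbb I\{|S'|\le\delta\}$. If at most $n$ consecutive observations are deleted, each missing sign in $S'$ can be computed from the remaining observations $X_{j-n}$ and $X_{j+n}$. Hence $\gamma=0$ for large $N$. Also
$$\limsup\mathbf E|R|\le\delta(2\Phi(\delta)-1)\le\delta^2.$$
On the event $\{|S'|\le\delta\}$ we have $T=S-S'$, so the limit law of $T$ has an atom of mass $2\Phi(\delta)-1$ at zero. Therefore $\liminf\Delta(T)\ge\Phi(\delta)-1/2\ge\delta/5$. ∎
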